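\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\Ht}{Ht}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\spn}{span}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{case}{Case}

\title{On the Identifiability of Overfitted Latent Class Models\\ for Multiple-Systems Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
With $K$ sources, the family of latent class models with $J$ classes is known to identify the population size exactly when $2J\le K$. In applications, $J$ is an upper bound chosen to exceed the true number of classes $J_0$. We ask how large this bound may be. If $2J_0<K$, every model with $J_0$ classes remains identified among all models with up to $\max\{2K-2-J_0,\ c(K-2J_0)^{3/2}\}$ classes, where $c>0$ is an absolute constant. No such model with sampling probabilities in $(0,1)$ is identified once $J_0+K(\sqrt{2K}+3)$ classes are allowed. The threshold therefore has order $K^{3/2}$ whenever $J_0\le(1/2-\epsilon)K$. No genericity or separation of the classes is assumed.
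\end{abstract}

\section{Introduction}
Multiple-systems estimation infers the size of a population from the overlaps among $K$ incomplete lists of its members. When individuals differ in their chances of being listed, the overlaps need not determine the size (Link, 2003), so the heterogeneity has to be restricted. Latent class models do this by dividing the population into finitely many homogeneous groups. Following Manrique-Vallier (2016), they are usually fitted with more classes than the population is thought to contain.

Aleshin-Guendel (2020, Theorem 2) proved that the family with $J$ classes, whose sampling probabilities are distinct within each source, is identifiable if and only if $2J\le K$. This extended work of Holzmann et al.\ (2006) on exchangeable sources. The theorem also appears in Aleshin-Guendel et al.\ (2024), and its practical force was contested by Manrique-Vallier (2024). For fully observed tables, Tahmasebi et al.\ (2018) found an analogous threshold, and Allman et al.\ (2009) showed that many more classes can be identified outside a null set of parameters. The splitting theorem of Lovitz \& Petrov (2023) can compare models of different sizes, but for binary variables, without further assumptions on the parameters, it covers only $K+1$ classes in the two models together.

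The condition $2J\le K$ uses one number for two things: the number of classes in the population, and the number allowed to a rival explanation of the data. Here we separate them, and make two contributions. First, we show that every model with $J_0<K/2$ classes is identified against rivals with $2K-2-J_0$ classes, and against rivals with $c(K-2J_0)^{3/2}$ classes. The earlier theorem gives this for rivals with $K/2$ classes. Second, we show that the first bound is exact for the largest $J_0<K/2$, and that the exponent $3/2$ cannot be improved at any interior parameter value.

\section{Preliminaries}
\subsection{Model Description}
Let $K\ge2$, $[K]=\{1,\ldots,K\}$ and $H^*=\{0,1\}^K\setminus\{0\}$. In the $M_{th}$ model, each individual draws sampling probabilities $(\lambda_1,\ldots,\lambda_K)$ from a mixing distribution $Q$ on $(0,1]^K$, and is then sampled independently by the sources with these probabilities. The inclusion pattern $\bh$ has probability
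\[
\pi_{Q,\bh}=E_Q\Big\{\prod_{k=1}^K\lambda_k^{h_k}(1-\lambda_k)^{1-h_k}\Big\}.
\]
Individuals with pattern $0$ go unrecorded. The data estimate $\tilde\bpi_Q=(\pi_{Q,\bh}/(1-\pi_{Q,0}))_{\bh\in H^*}$, whereas the population size requires $\pi_{Q,0}$. We write $\QQ_J$ for the mixing distributions with at most $J$ atoms, or classes. Different classes may share sampling probabilities.

\subsection{Identifiability in Overfitted Families}
\begin{definition}
A distribution $Q\in\QQ_J$ is identifiable in $\QQ_J$ if every $R\in\QQ_J$ with $\tilde\bpi_R=\tilde\bpi_Q$ has $\pi_{R,0}=\pi_{Q,0}$.
\end{definition}
We ask for which $J\ge J_0$ every $Q\in\QQ_{J_0}$ is identifiable in $\QQ_J$. Aleshin-Guendel (2020) treats the case $J=J_0$.

\subsection{Motivating Example: Exchangeable Sources}
Suppose that both $Q$ and its rivals must satisfy $\lambda_1=\cdots=\lambda_K$. If $Q$ has atoms $t_1,\ldots,t_{J_0}$ and $2J_0<K$, then $\lambda\prod_j(\lambda-t_j)^2$ is a nonnegative polynomial of degree at most $K$ with no constant term. Its mean is zero under $Q$, hence under any rival, so the rival has no new atoms. Overfitting is then harmless however many classes are used; compare Mao (2008). For general $M_{th}$ models this argument is unavailable, because the data involve only \emph{multilinear} polynomials, those of degree at most one in each variable.

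\section{Verifying Identifiability via Signed Measures}
A \emph{relation} is a finitely supported signed measure $w$ on $\{0\}\cup(0,\infty)^K$ that has nonzero mass at $0$ and satisfies $w(f)=0$ for every multilinear polynomial $f(x_1,\ldots,x_K)$. Here $w(f)=\sum_sw_sf(s)$, and $w_s$ is the mass at $s$. The \emph{positive atoms} of a relation are the points $s\ne0$ with $w_s>0$.

\begin{lemma}\label{lem:dictionary}
(i) If $Q\in\QQ_{J_0}$ is not identifiable in $\QQ_J$, there is a relation with at most $J_0+J+1$ atoms and at most $J_0$ positive atoms.

(ii) Let $\mu$ be a signed measure on $\R^K$, with $J_+$ atoms of positive mass and $J_-\ge J_+$ of negative mass, that annihilates every multilinear monomial except $u_1\cdots u_K$, and does not annihilate that one. Then some $Q\in\QQ_{J_+}$ is not identifiable in $\QQ_{J_-}$. If $J_+=1$, no $Q\in\QQ_{J_0}$ with an atom in $(0,1)^K$ is identifiable in $\QQ_{J_0-1+J_-}$.
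\end{lemma}
\begin{proof}
By Theorem 1 of Aleshin-Guendel (2020) and its proof, $\tilde\bpi_Q=\tilde\bpi_R$ if and only if, for some $A>0$, $E_Q\prod_k\lambda_k^{h_k}=A\,E_R\prod_k\lambda_k^{h_k}$ for all $\bh\in H^*$. In that case $A=(1-\pi_{Q,0})/(1-\pi_{R,0})$. For (i), add mass $A-1$ at the origin to $Q-AR$.

For (ii), the hypothesis is preserved by translations and dilations. We may thus place the atoms in $(1,\infty)^K$ and, for the last claim, put the positive one at the coordinatewise reciprocal of the given atom of $Q$. Let $w$ give mass $\mu_u\prod_ku_k$ to $(1/u_1,\ldots,1/u_K)$. It annihilates the nonconstant multilinear monomials and has nonzero total mass. Scale $w$ so that its positive part is a probability distribution $Q$ or, for the last claim, is the given atom with its weight. Then $Q-w=AR$ for a distribution $R$ with the stated number of classes and some $A\ne1$.
\end{proof}

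Fix a relation $w$ with support $S$ and $n=|S|$. For $I\subset[K]$, put $x^I=\prod_{k\in I}x_k$, and let $V_I$ be the space of functions on $S$ spanned by the $x^{I'}$ with $I'\subset I$. For a space $V$ of functions on $S$, put $\delta_k(V)=\dim(V+x_kV)-\dim V$. The indicator $1_0$ of the origin is a polynomial in any one $x_k$, and $1_0\notin V_{[K]}$. Hence $\delta_k(V_I)\ge1$ for $k\notin I$, and
\begin{equation}\label{eq:basic}
n\ge\dim V_{[K]}+1\ge K+2.
\end{equation}
This already shows that $\QQ_J$ is identifiable when $2J\le K$, with no distinctness assumption. Taking signs into account gives much more.

\begin{theorem}\label{thm:relation}
There is an absolute constant $c_0>0$ such that a relation with $n$ atoms and at most $J_0<K/2$ positive atoms satisfies $n\ge2K$ and $n>c_0(K-2J_0)^{3/2}$.
\end{theorem}

The two bounds are proved in Appendices 1 and 2. Both proofs single out a source $a$ and use the rational functions
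\begin{equation}\label{eq:transform}
\Phi(f)=\sum_{s\in S}\frac{w_sf(s)}{z-s_a}=\sum_{i\ge0}w(x_a^if)\,z^{-i-1}.
\end{equation}
We call $\Phi$ the \emph{transform} of $w$, and the sets $S_t=\{s\in S:s_a=t\}$ its \emph{blocks}. When $n$ is small, the transform reveals an algebraic curve of genus $O(n^2/(K-2J_0)^2)$ through the origin. Squares of functions on this curve then play the part of $\prod_j(\lambda-t_j)^2$.

We use the following facts about a compact Riemann surface of genus $g$ (Miranda, 1995). A nonzero meromorphic differential has $2g-2$ more zeros than poles, and its residues sum to zero. The total ramification of a nonconstant function is at least $2g-2$. For every divisor $D$ of degree at least $g$ there is a nonzero function $f$ with $\operatorname{div}f\ge-D$, and $f$ can be taken real if the surface and $D$ are real. Finally, apart from finitely many Weierstrass points, no point is the only pole, of order at most $g$, of a nonconstant function.

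\section{When are Overfitted Latent Class Models Identifiable?}
\subsection{The Answer}
If $2J_0>K$, identifiability already fails at $J=J_0$ (Aleshin-Guendel, 2020). The remaining cases are as follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for $1\le J_0\le J$.
\begin{enumerate}
\item[(a)] If $2J_0<K$ and $J\le\max\{2K-2-J_0,\ c(K-2J_0)^{3/2}\}$, then every $Q\in\QQ_{J_0}$ is identifiable in $\QQ_J$.
\item[(b)] If $J\ge J_0+K(\sqrt{2K}+3)$, then no $Q\in\QQ_{J_0}$ with an atom in $(0,1)^K$ is identifiable in $\QQ_J$.
\item[(c)] If $J_0=\lceil K/2\rceil-1$, then every $Q\in\QQ_{J_0}$ is identifiable in $\QQ_J$ if and only if $J\le2K-2-J_0$. If $2J_0=K$, this holds if and only if $J=J_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{lem:dictionary}(i) and Theorem \ref{thm:relation}, with $c=c_0/3$.

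For (b), let $d=\lceil\sqrt{2K}\rceil+2$. By perturbing a union of $d$ real lines, obtain a smooth real plane projective curve $\Gamma$ of degree $d$ that meets some real line in $d$ distinct real points. All nearby real lines do the same, and the genus is $(d-1)(d-2)/2\ge K$. Near one of these $d$ points, choose a real point $o$ of $\Gamma$ that is not a Weierstrass point. Choose $K$ distinct real lines $\ell_k=0$ through $o$, each meeting $\Gamma$ in $d$ distinct real points, and a real line $\ell=0$ missing $o$. The functions $u_k=\ell/\ell_k$ each have a simple pole at $o$. Their other poles are real and simple, and no two of the $u_k$ share one.

Let $\Gamma^\circ$ be the set of real points that are poles of no $u_k$. For $p\in\Gamma^\circ$, let $v(p)$ be the vector of all multilinear monomials in $u(p)$. A function changes sign at a simple real pole. So a real multilinear polynomial in $u$ that is nonnegative on $\Gamma^\circ$ has no pole except $o$, where the order is at most $K$, and is therefore constant. It follows that the convex hull of the $v(p)$ equals their affine hull. This hull has dimension at most $Kd$, since the poles of all the monomials are bounded by one divisor of degree $Kd$.

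Only $u_1\cdots u_K$ has a pole of order $K$ at $o$, so it is not a linear combination of the other monomials on $\Gamma^\circ$. Adding $1$ to that coordinate of some $v(p)$ thus gives a point of the hull. By Carath\'eodory's theorem, this point is a convex combination of at most $Kd+1$ vectors $v(p')$. Subtracting the corresponding distribution on the $u(p')$ from a unit mass at $u(p)$ gives a measure as in Lemma \ref{lem:dictionary}(ii), with $J_+=1$ and $J_-\le Kd+1$. This proves (b).

In (c), sufficiency follows from (a) and \eqref{eq:basic}. For necessity we start from finite differences, as do Tahmasebi et al.\ (2018) and Aleshin-Guendel (2020). Let $\mu$ give mass $(-1)^{K-1-i}\binom Ki$ to $(i,\ldots,i)$ for $0\le i\le K$. It has $K+1$ atoms, $\lceil K/2\rceil$ of positive mass, and satisfies Lemma \ref{lem:dictionary}(ii). This settles $2J_0=K$.

Now let $K\ge3$, let $i\in\{0,1\}$ index the first atom of positive mass, and put $\theta=\binom Ki/\binom K{i+1}<1$. Split the atom at $(i+1,\ldots,i+1)$ in two by changing its first coordinate: a fraction $\theta^{1/K}$ takes the value $i$, and the rest takes the value that preserves the mean. Multilinear moments are unchanged. Split the first piece in the same way in the second coordinate, and so on. After $K$ splits, a fraction $\theta$ has reached $(i,\ldots,i)$ and cancels the atom there. The resulting measure has $2K-1$ atoms, $\lceil K/2\rceil-1$ of positive mass, and Lemma \ref{lem:dictionary}(ii) applies again.
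\end{proof}

\subsection{The Implications for the Choice of the Number of Classes}
Aleshin-Guendel (2020) points out that the choice $J=K$ suggested by Manrique-Vallier (2016) never gives an identifiable family, and that the software default $J=5$ does so only for $K\ge10$. Theorem \ref{thm:main} shows where the failures can occur. With $J=K\ge3$, or with $J=5$ and $K\ge4$, every member of $\QQ_J$ with fewer than $K/2$ classes is identifiable. If the population follows some model in $\QQ_J$, and its conditional cell probabilities are reproduced by a model with fewer than $K/2$ classes, then that model gives the correct missing cell probability. This protection ends when $J$ reaches a constant multiple of $K^{3/2}$, even for a homogeneous population.

We have not optimized $c$, and our value is very small, so for the numbers of sources met in practice the useful bound is $2K-2-J_0$. When $K-2J_0$ tends to infinity but is $o(K)$, our bounds do not match, and the order of the threshold remains open.

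\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Aleshin-Guendel, S. (2020). On the identifiability of latent class models for multiple-systems estimation. arXiv:2008.09865.
\item Aleshin-Guendel, S., Sadinle, M. \& Wakefield, J. (2024). The central role of the identifying assumption in population size estimation. \emph{Biometrics} 80. arXiv:2101.09304.
\item Allman, E. S., Matias, C. \& Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 3099--3132.
\item Curto, R. E. \& Fialkow, L. A. (1996). Solution of the truncated complex moment problem for flat data. \emph{Mem. Amer. Math. Soc.} 119, no.\ 568.
\item G\"artner, B. \& Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 569--590.
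\item Holzmann, H., Munk, A. \& Zucchini, W. (2006). On identifiability in capture--recapture models. \emph{Biometrics} 62, 934--936.
\item Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. \emph{Biometrics} 59, 1123--1130.
\item Lovitz, B. \& Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum Math. Sigma} 11. arXiv:2103.15633.
\item Manrique-Vallier, D. (2016). Bayesian population size estimation using Dirichlet process mixtures. \emph{Biometrics} 72, 1246--1254.
\item Manrique-Vallier, D. (2024). Discussion on ``The central role of the identifying assumption in population size estimation''. \emph{Biometrics} 80.
\item Mao, C. X. (2008). On the nonidentifiability of population sizes. \emph{Biometrics} 64, 977--981.
\item Miranda, R. (1995). \emph{Algebraic Curves and Riemann Surfaces}. American Mathematical Society.
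\item Mirandola, D. \& Z\'emor, G. (2015). Critical pairs for the product Singleton bound. arXiv:1501.06419.
\item Savchev, S. \& Chen, F. (2007). Long zero-free sequences in finite cyclic groups. \emph{Discrete Math.} 307, 2671--2679.
\item Tahmasebi, B., Motahari, S. A. \& Maddah-Ali, M. A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.
\end{list}

\appendix
\section*{Appendix 1}
We show that a relation with $n\le2K-1$ has at least $K/2$ positive atoms. Step 1 uses a version of the circuit bound of Lovitz \& Petrov (2023). Step 2 is related to the linear Vosper theorem of Mirandola \& Z\'emor (2015). The maximal set in Step 3 is modelled on an argument of Savchev \& Chen (2007) for zero-sum free sequences.

\medskip\noindent\emph{Step 1. For any sources $a\ne j$, $\Phi(x_jf)\ne0$ for some multilinear $f$ in the other $K-2$ variables.}

Otherwise, taking residues, the restriction of $x_jw$ to each block $S_t$ with $t>0$ annihilates all such $f$. Partition these blocks into minimal nonempty sets $\sigma$ with the same property. Each has $|\sigma|\ge2$. Restrict the spaces $V_I$ to $\sigma$ and add the $K-2$ variables one at a time. Each variable that is nonconstant on $\sigma$ raises the dimension. If it did not, the final space would be stable under multiplication by that variable, and its level sets would split $\sigma$ further. The final dimension is at most $|\sigma|-1$. Counting $x_a$, at least $\max(1,K+1-|\sigma|)$ variables are therefore constant on $\sigma$.

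Order the sets by decreasing size. There are at most $K-1$ of them. For $i\ge2$, the $i$th has size at most $(2K-2)/i<K+2-i$, so it has at least $i$ constant variables. We can thus assign distinct constant variables to the sets. The product of the corresponding linear factors is a nonzero multiple of $1_0$ lying in $V_{[K]}$, which is impossible.

\medskip\noindent\emph{Step 2. Let $V=V_I$ with $I\ne\emptyset$ and $a\notin I$. Suppose that $\delta_a(V)=1$ and $\delta_b(V)\le1$. Then $\delta_a(V+x_bV)\le1$, and some $L=(c_1x_a-c_2)x_b-(c_3x_a+c_4)$ with $(c_1,c_2)\ne0$ satisfies $x_a^iLV\subset V$ for all $i\ge0$.}

Put $V^i=\{f:f,x_af,\ldots,x_a^if\in V\}$ and $U=\bigcap_iV^i$, the largest $x_a$-stable subspace of $V$. We have $\dim V^0/V^1=1$, and multiplication by $x_a$ embeds $V^{i+1}/V^{i+2}$ in $V^i/V^{i+1}$. Hence, for some $d\ge0$ and some $v$,
\[
V^i=U\oplus\spn(v,x_av,\ldots,x_a^{d-i}v)\qquad(0\le i\le d).
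\]
Members of $U$ vanish at the origin, as $1_0\notin V$. If $d=0$, then $U$ would contain every member of $V$ vanishing there. It would contain $x_jV_{I\setminus\{j\}}$ for $j\in I$, contrary to Step 1 and \eqref{eq:transform}. So $d\ge1$.

Let $V'=\{f\in V:x_bf\in V\}$. If $V'+x_aV'=V+x_aV$, this space would be $x_b$-stable and contain $1_0$. So $V'$ is the kernel of a nonzero functional $\phi$ on $V$, and some nonzero functional $\psi$ on $V+x_aV$ vanishes on $V'+x_aV'$. For $f\in V$, write $\psi(f)=c_1\phi(f)$ and $\psi(x_af)=c_2\phi(f)$. Then $(c_1x_a-c_2)V^1\subset V'$, so $y=(c_1x_a-c_2)x_b$ maps $V^1$ into $V$. It follows that $yU\subset U$ and $yv\in V^{d-1}$. Choose $c_3,c_4$ with $Lv\in U$. Then $LV\subset U$, which proves the second claim.

Modulo $V+x_bV$, the space $x_a(V+x_bV)$ is spanned by $x_a^{d+1}v$ and $x_bx_a^{d+1}v$. These two are dependent modulo $V+x_bV$: use $x_a^dLv\in U$ if $(c_1,c_3)\ne0$, and $x_a^{d+1}Lv\in U$ otherwise. This proves the first claim.

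\medskip\noindent\emph{Step 3. If $\emptyset\ne I\subset B$, $\dim V_I\ge2|I|$ and $\dim V_B<2|B|$, then $\delta_b(V_{B\setminus\{b\}})=1$ for some $b\in B\setminus I$.}

Enlarge $I$ to a maximal subset of $B$ with $\dim V_I\ge2|I|$. Then $I\ne B$, and $\delta_b(V_I)=1$ for all $b\in B\setminus I$. By Step 2, the remaining indices keep this property as elements of $B\setminus I$ are added to $I$ one at a time.

\medskip\noindent\emph{Step 4. The transform factorizes.}

Since $\dim V_{[K]}\le2K-2$, Step 3 with $|I|=1$ gives a source $a$ such that $\delta_a(V_B)=1$ for $B=[K]\setminus\{a\}$. Also $\dim V_B<2|B|$. Let $G$ consist of the $j\in B$ for which some $\gamma_j\in\R(z)$ satisfies $\Phi(x_jf)=\gamma_j\Phi(f)$ for all $f\in V_{B\setminus\{j\}}$. By Step 1, $\gamma_j\ne0$. As $\Phi(1)$ has a pole at $0$ and $\Phi(x_j)$ does not, $\gamma_j(0)=0$.

Suppose $j\in B\setminus G$, and let $f$ range over the multilinear monomials in $B\setminus(G\cup\{j\})$. The vectors $(\Phi(f))_f$ and $(\Phi(x_jf))_f$ are independent over $\R(z)$. The products of the $\gamma_k$ over subsets of $G$ have at least $|G|+1$ different orders at $0$. So the image of $V_{G\cup\{j\}}$ under $f'\mapsto(\Phi(f'f))_f$ has real dimension at least $2(|G|+1)$. Step 3 gives $b\in B\setminus G$ with $\delta_b(V_{B\setminus\{b\}})=1$, and hence $\delta_b(V_B)\le1$. Step 2, applied to $V_B$, gives
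\[
0=\Phi(Lf)=(c_1z-c_2)\Phi(x_bf)-(c_3z+c_4)\Phi(f)\qquad(f\in V_{B\setminus\{b\}}).
\]
This puts $b$ in $G$, a contradiction. Thus $G=B$.

Now $\Phi(x^B)=\Phi(1)\prod_{j\in B}\gamma_j$ is nonzero and has order at least $K-2$ at $0$. Its residues $r_t=\sum_{s\in S_t}w_s\prod_{k\in B}s_k$ therefore satisfy $\sum_{t>0}r_tt^{-i}=0$ for $1\le i\le K-2$. The same holds for $i=0,-1$ because $w$ is a relation. A nonzero sequence orthogonal to $K$ consecutive powers of $t>0$ changes sign at least $K$ times. So at least $K/2$ of the $r_t$ are positive, and each of these blocks contains a positive atom. \qed

\section*{Appendix 2}
Put $m=K-2J_0$ and $\rho=n/m\ge1$. We assume that $\rho^2\le\varepsilon m$ for a sufficiently small absolute constant $\varepsilon$ and reach a contradiction. This proves the second bound of Theorem \ref{thm:relation} with $c_0=\sqrt\varepsilon$. Constants in $O(\cdot)$ are absolute and do not depend on $\varepsilon$.

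We will discard sources several times. Six rounds cost at most $m/100$ sources each, and all other losses total $O(\rho^2)$. So each set $X$ of retained sources satisfies
\begin{equation}\label{eq:size}
|X|\ge K-m/2=2J_0+m/2.
\end{equation}
A polynomial ``in $X$'' is one in the variables $x_k$, $k\in X$.

\subsection*{Commuting matrices}
The first lemma combines the flat extension idea of Curto \& Fialkow (1996) with a sampling argument of the kind in G\"artner \& Welzl (2001).

\begin{lemma}\label{lem:matrices}
After replacing $w$ by a relation with the same numbers of atoms of each sign, we can find a source $a$, a set $X_0\not\ni a$ of at least $K-m/50-O(\rho^2)$ sources, commuting $r\times r$ matrices $M_k$ $(k\in X_0)$ over $\R(z)$ with $1\le r\le16\rho$, and signed measures $w_1,w_2$ on $S$, with the following properties. For $j=1,2$, the transform $\Phi_j$ of $w_j$ satisfies
\[
w_j(f)=0,\qquad\Phi_j(f)=\alpha_jf(M)\beta_j\qquad(f\text{ multilinear in }X_0),
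\]
for a row vector $\alpha_j$ and a column vector $\beta_j$ over $\R(z)$. Moreover:
\begin{enumerate}
\item[(i)] $w_1$ has nonzero mass at $0$ and at most $100\rho$ atoms in each block;
\item[(ii)] $w_2$ has the same signs as $w$, and $\alpha_2\Pi\beta_2\ne0$ for every nonzero idempotent $\Pi$ in the algebra generated by the $M_k$ over the algebraic closure of $\R(z)$;
\item[(iii)] $\prod_k\det(\mathrm{Id}+y_kM_k)=F(z,y)/F(z,0)$ for a polynomial $F$ of degree at most $n$ in $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $T=\emptyset$ and $\varphi=1$. While more than $100\rho$ atoms of $\varphi w$ have $s_k=t$, for some $k\notin T$ and $t>0$, add $k$ to $T$ and multiply $\varphi$ by $x_k-t$. This stops with $|T|\le m/100$ and $\varphi(0)\ne0$.

Given $a\notin T$, put $\Theta_{T'}(y)=\Phi\{x^{T'}\prod_{k\notin T\cup\{a\}}(1+y_kx_k)\}$ for $T'\subset T$. For disjoint sets $G,G'$ avoiding $T\cup\{a\}$, let $\mathcal H(G,G')$ be the matrix with entries $\partial^I\partial^{I'}\Theta_{T'}$, where $\partial^I=\prod_{k\in I}\partial/\partial y_k$. Its rows are indexed by $T'\subset T$ and $I\subset G$, and its columns by $I'\subset G'$. Its rank $r(G,G')$ over $\R(z,y)$ has three properties.

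First, adding an index $j$ to $G$ or $G'$ cannot lower the rank. It at most doubles it, because $\partial_j\mathcal H$ is the difference of the values of $\mathcal H$ at $y_j+1$ and $y_j$.

Second, at most $r(G,G')$ indices of $G$ are \emph{pivotal}, meaning that their removal lowers the rank, and likewise for $G'$. To see this, build a subset of $G$ by adding single indices as long as one raises the rank. This takes at most $r(G,G')$ steps. The resulting row space is closed under every $\partial_j$ with $j\in G$, so it is the whole row space.

Third, let $G\subset\tilde G$, where $\tilde G$ avoids $G'\cup\{a\}$, and put $V=V_{T\cup\tilde G}$. Then $r(G,G')\le\delta_a(V)$. Indeed, each row has the form $(\Phi(ff'))_{f'}$, where $f\in V\otimes\R(z,y)$ and the $f'$ are fixed multilinear polynomials in the variables outside $T\cup\tilde G$. This vector vanishes for $f=(z-x_a)f_1$ when $f_1,x_af_1\in V$, since $w(f_1f')=0$. Such $f$ span a subspace of codimension $\delta_a(V)$.

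Give the sources outside $T$ independent uniform labels in $[0,1]$, and let $G_\theta$ consist of those with label at most $\theta$. Then
\[
\frac d{d\theta}E\dim V_{T\cup G_\theta}=\sum_{a\notin T}E\,\delta_a(V_{T\cup G_\theta\setminus\{a\}}).
\]
So, for some $\theta\in[1/3,2/3]$ and some $a$, the summand is at most $3n/(K-|T|)\le4n/K$. Fix this $a$ and put $q=m/(1000K)$. Let $G$ and $G'$ consist of the other sources with labels below $q$ and above $1-q$, respectively, and let $Y$ consist of the sources outside $T\cup G\cup G'\cup\{a\}$. With $r_0=16n/K$, Markov's inequality gives $\Pr\{r(G,G')>r_0\}\le1/4$ and $\Pr(|G\cup G'|>m/100)\le1/5$.

Let $N_1$ count the $j\in Y$ whose addition to $G$ or to $G'$ raises the rank. Let $N_2$ count the ordered pairs of distinct other indices $j,j'\in Y$ with $r(G\cup\{j\},G'\cup\{j'\})>r(G,G')$. In either case the added indices are pivotal afterwards. Moving an index from $Y$ to $G$ or $G'$ multiplies the probability of a configuration by $q/(1-2q)$. The first two properties thus give
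\[
E\big[(N_1+2N_2)\,1\{r(G,G')\le r_0\}\big]\le4r_0/q+2(4r_0/q)^2=O(\rho^2).
\]
Fix an outcome with $r=r(G,G')\le r_0$, $|G\cup G'|\le m/100$ and $N_1+2N_2=O(\rho^2)$. Here $r\ge1$, since $\Phi(1)\ne0$. Remove from $Y$ all indices involved in $N_1$ and $N_2$ to obtain $X_0$. Then $r(G\cup\{j\},G'\cup\{j'\})=r$ for distinct $j,j'\in X_0$.

Let $\Psi(y)$ be an invertible $r\times r$ submatrix of $\mathcal H(G,G')$, and choose a positive vector $y^0$ with $\det\Psi(y^0)\ne0$. Multiply $w$ by $\prod_k(1+y^0_kx_k)$ and use $x_k/(1+y_k^0x_k)$ as new coordinates, for $k\notin T\cup\{a\}$. This gives a relation with the same signs and blocks, and it translates $y$ by $y^0$. So we may assume that $\Psi(0)$ is invertible. Set $y_k=0$ for $k\notin X_0$.

Let $\psi$ be a row of $\mathcal H(G\cup\{j\},G')$, restricted to the columns of $\Psi$. The rank condition gives $\partial_{j'}\psi=\psi\Psi^{-1}\partial_{j'}\Psi$, that is, $\partial_{j'}(\psi\Psi^{-1})=0$. In particular, $(\partial_j\Psi)\Psi^{-1}$ involves no $y_{j'}$ with $j'\ne j$. Call its value at $y_j=0$ $M_j$. As $\Psi$ is affine in each variable,
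\[
\Psi(y)=\prod_{k\in X_0}(\mathrm{Id}+y_kM_k)\,\Psi(0),
\]
with the factors in any order. Hence the $M_k$ commute. For rows of $\mathcal H(G,G')$, the coefficients $\psi\Psi^{-1}$ do not involve $y$ at all, and the same holds for columns. Therefore, for multilinear $f_1$ in $T\cup G$, $f_2$ in $G'$ and $f$ in $X_0$,
\[
\Phi(f_1f_2f)=\alpha(f_1)f(M)\beta(f_2),
\]
where $\alpha$ and $\beta$ are linear maps whose images span $\R(z)^r$.

Take $w_1=\varphi w$ and $w_2=f_1f_2w$, with $f_1,f_2$ generic and close to $1$. Then (i) holds, and so does (ii), as there are finitely many idempotents. Finally, $\Psi$ is a sum over $s\in S$ of matrices of rank at most one, free of $z$, each divided by $z-s_a$. By the Cauchy--Binet formula, $F=\det\Psi\cdot\prod_{s\in S}(z-s_a)$ satisfies (iii).
\end{proof}

\subsection*{Branches}
Let $\Omega$ be a finite Galois extension of $\R(z)$ containing $\C$ and the eigenvalues of the $M_k$. It is the function field of a compact Riemann surface $\Sigma$. Polynomials may now have coefficients in $\Omega$, and $\Phi_1,\Phi_2$ are extended linearly. Write $\ord^-=\max(0,-\ord)$, and define the height of $u\in\Omega$ by
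\[
\hgt(u)=[\Omega:\C(z)]^{-1}\sum_{P\in\Sigma}\ord_P^-u.
\]
Triangularize the $M_k$ simultaneously over $\Omega$, with diagonal entries $\gamma_k^1,\ldots,\gamma_k^r$. By Gauss's lemma, the least order at $P$ of a coefficient of $\prod_{i,k}(1+y_k\gamma_k^i)$ is $-\sum_{i,k}\ord_P^-\gamma_k^i$. Lemma \ref{lem:matrices}(iii) then gives the first of the inequalities
\begin{equation}\label{eq:heights}
\sum_{i,k}\hgt(\gamma_k^i)\le n,\qquad\sum_i\hgt(\gamma_k^i)\le100\rho\quad\text{for each }k.
\end{equation}
The second holds after discarding at most $m/100$ sources, which we do.

The \emph{branches} on a set $X$ of sources are the vectors $\gamma^i=(\gamma_k^i)_{k\in X}$. The Galois group permutes them, preserving multiplicities. For a branch $\gamma$, let $\Pi_\gamma$ be the projection onto its joint generalized eigenspace, and put $N_U=\prod_{k\in U}(x_k-\gamma_k)$. We will repeatedly use
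\begin{equation}\label{eq:kill}
\Pi_\gamma(M_{k_1}-\gamma_{k_1})\cdots(M_{k_l}-\gamma_{k_l})=0\quad\text{if $l$ is at least the multiplicity of $\gamma$.}
\end{equation}
Put $\kappa=m/(100r)$. For small $\varepsilon$, $\kappa\ge100r$.

\begin{lemma}\label{lem:separate}
From any set of retained sources one can discard at most $m/100$ so that, on the remaining set $X$, each branch $\gamma$ with $e$ conjugates over $\C(z)$ has these properties.
\begin{enumerate}
\item[(i)] Every other branch differs from $\gamma$ in at least $\kappa e/2$ coordinates.
\item[(ii)] If $\xi\in\Omega^X$ is nonzero and $\sum_k\xi_k(\partial f/\partial x_k)(\gamma)=0$ for all polynomials $f$ in $X$ with $f(M)\beta_2=0$, then $\xi$ has at least $\kappa e$ nonzero entries.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal A_X$ be the algebra of polynomials in $X$ modulo those with $f(M)\beta_2=0$. Its dimension is at most $r$. Evaluation at each branch is well defined on it, since $\Pi_\gamma\beta_2\ne0$. Choose the subset $X$ to maximize $|X|-\kappa\dim\mathcal A_X$. This discards at most $\kappa r$ sources, and for every $D\subset X$ the subalgebra $\mathcal A_{X\setminus D}$ has codimension at most $|D|/\kappa$.

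For (i), let $D$ be the set where $\gamma$ and $\gamma'$ differ. The differences of the evaluations at the Galois conjugates of the pair $(\gamma,\gamma')$ vanish on $\mathcal A_{X\setminus D}$. They involve at least $e$ distinct points, so they span at least $e/2$ dimensions. For (ii), let $D$ be the support of $\xi$. Conjugating the given functional yields a nonzero derivation at each of $e$ distinct points. These are independent and vanish on $\mathcal A_{X\setminus D}$.
\end{proof}

\subsection*{A branch through the origin}
\begin{lemma}\label{lem:origin}
After discarding at most $m/50+O(\rho^2)$ further sources, there is a branch whose coordinates are nonzero elements of $\Omega$ with a common zero on $\Sigma$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:separate} to obtain $X$. Put $\tau_\gamma(f)=\alpha_1\Pi_\gamma f(M)\beta_1$, and call $\gamma$ \emph{active} if $\tau_\gamma$ is nonzero on some multilinear polynomial. Let
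\[
Z(\gamma)=\{k:\gamma_k=0\},\quad\Ht(\gamma)=\sum_{k\in X}\hgt(\gamma_k),\quad\zeta(\gamma)=\min\{m,\max(0,|Z(\gamma)|-r-100\rho)\}.
\]
For $P\in\Sigma$, a \emph{block polynomial} is a product $B_P=\prod_s(1-x_{k(s)}/s_{k(s)})$ over the nonzero atoms $s$ of $w_1$ with $s_a=z(P)$, in distinct variables $k(s)$. It uses at most $100\rho$ variables. By \eqref{eq:transform}, $z\Phi_1(fB_P)$ is regular at $P$ whenever the coefficients of $f$ are.

We first show that $\Ht(\gamma)\zeta(\gamma)=O(n)$ for all active $\gamma$. Take an active $\gamma$ maximizing this product, which we may suppose positive. Choose $U$ maximal with $\tau_\gamma(N_U)\ne0$. Then $\tau_\gamma(N_Uf)=\tau_\gamma(N_U)f(\gamma)$ for multilinear $f$ in $X\setminus U$. By \eqref{eq:kill}, $|U|$ is less than the multiplicity of $\gamma$, so $\sum_{k\in U}\hgt(\gamma_k)\le100\rho$ by \eqref{eq:heights}.

Let $i$ range over the indices with $\gamma^i\ne\gamma$ active, and let $D_i$ be the set where the two differ. By Markov's inequality and Lemma \ref{lem:separate}(i), there are distinct $k_i\in D_i\setminus U$ with
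\[
\hgt(\gamma_{k_i})+\hgt(\gamma_{k_i}^i)\le2\{\Ht(\gamma)+\Ht(\gamma^i)\}/|D_i|.
\]
The polynomial $E=N_U\prod_i(x_{k_i}-\gamma_{k_i}^i)$ uses fewer than $r$ variables. Let $X'$ be the rest of $X$. By \eqref{eq:kill}, there is $\eta\ne0$ with $\Phi_1(Ef)=\eta f(\gamma)$ for all multilinear $f$ in $X'$. Given $P$, take $f$ to be the product of the $x_k$, $k\in X'$, for which $\gamma_k$ has a pole at $P$, times a block polynomial in $Z(\gamma)\cap X'$. This gives
\[
\ord_P(z\eta)-\sum_{k\in X'}\ord_P^-\gamma_k\ge-\sum_{k\in U}\ord_P^-\gamma_k-\sum_i\ord_P^-\gamma_{k_i}^i.
\]
Summing over $P$, and using $\sum_P\ord_P(z\eta)=0$, we obtain
\[
\Ht(\gamma)\le200\rho+2\sum_i\{\Ht(\gamma)+\Ht(\gamma^i)\}/|D_i|.
\]
If $\zeta(\gamma^i)>\zeta(\gamma)/2$, then $\Ht(\gamma^i)\le2\Ht(\gamma)$ by maximality. Otherwise $|D_i|\ge|Z(\gamma)|-|Z(\gamma^i)|\ge\zeta(\gamma)/2$. Hence
\[
\Ht(\gamma)\le200\rho+(12r/\kappa)\Ht(\gamma)+4n/\zeta(\gamma),
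\]
and $\Ht(\gamma)\zeta(\gamma)\le408n$, as claimed.

Call an active branch \emph{degenerate} if $\zeta(\gamma)\ge m/100$. Such a branch has $\Ht(\gamma)=O(\rho)$, and its conjugates are degenerate. A nonconstant coordinate contributes at least $1$ to the total height of a conjugacy class. So, after discarding $O(\rho^2)$ sources, every degenerate branch is a constant vector. While one of them has some, but fewer than $2r$, nonzero coordinates, discard those too. This costs at most $2r^2$ sources. Call the remaining set $X''$.

Suppose that, at every $P$, each active branch that is not zero on $X''$ has at least $2r$ coordinates in $X''$ of order at most $0$. Let $\tau_0$ be the sum of the $\tau_\gamma$ over the branches that are zero on $X''$. Choose $U\subset X''$ maximal with $\tau_0(x^U)\ne0$, or $U=\emptyset$ if there is no such set. Then $|U|<r$. Put $\psi=\tau_0(x^U)$. Given $P$, choose distinct $k_i\in X''\setminus U$ with $\ord_P\gamma_{k_i}^i\le0$, one for each index $i$ with $\gamma^i$ active and not zero on $X''$. With a block polynomial in further variables of $X''$,
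\[
z\psi=z\Phi_1\Big\{x^UB_P\prod_i(1-x_{k_i}/\gamma_{k_i}^i)\Big\}.
\]
The right side is regular at $P$. It vanishes at $P$ if $z(P)=\infty$, because $w_1$ annihilates multilinear polynomials. So $\psi=0$, which forces $U=\emptyset$. But then, when $z(P)=0$, the value of the right side at $P$ is the mass of $w_1$ at the origin, which is nonzero.

This contradiction yields a point $P$ and an active branch $\gamma$, not zero on $X''$, such that fewer than $2r$ of its coordinates in $X''$ fail to vanish at $P$. It cannot be degenerate, so $|Z(\gamma)|\le m/100+O(\rho)$. Discard $Z(\gamma)$ and the coordinates that do not vanish at $P$.
\end{proof}

\subsection*{A differential on the branch}
Apply Lemma \ref{lem:separate} once more. From now on, $X$ is the resulting set, and $\gamma$ is the restriction to $X$ of the branch in Lemma \ref{lem:origin}. Let $\Gamma$ be the Riemann surface of $\C(z,\gamma)$, let $g$ be its genus, and let $e=[\C(z,\gamma):\C(z)]\le r$. All $\gamma_k$ vanish at one point $p_0\in\Gamma$. By \eqref{eq:heights}, each has $e\hgt(\gamma_k)\le100\rho$ poles on $\Gamma$. Put $\Delta=\kappa e/2\ge50r$. Let $i$ range over the indices with $\gamma^i\ne\gamma$, and put $D_i=\{k\in X:\gamma_k^i\ne\gamma_k\}$, so that $|D_i|\ge\Delta$.

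For $p\in\Gamma$, choose $P\in\Sigma$ above it, and extend $\ord_p$ to $\Omega$ as a multiple of $\ord_P$. For $k\in D_i$, define
\[
\iota_p(i,k)=\ord_p(\gamma_k-\gamma_k^i)+\ord_p^-\gamma_k+\ord_p^-\gamma_k^i,\qquad W(p)=\sum_i\frac1{|D_i|}\sum_{k\in D_i}\iota_p(i,k).
\]
The number $\iota_p(i,k)$ is nonnegative. It is positive exactly when $\gamma_k(P)=\gamma_k^i(P)$ in $\C\cup\{\infty\}$. By Galois symmetry, $W(p)$ does not depend on $P$, and
\begin{equation}\label{eq:W}
\sum_{p\in\Gamma}W(p)=\sum_i\frac e{|D_i|}\sum_{k\in D_i}\{\hgt(\gamma_k)+\hgt(\gamma_k^i)\}\le100r\rho+\frac{en}\Delta=O(\rho^2).
\end{equation}

Expand the branches in fractional powers of a local parameter at $p$. If the exponents in $\gamma^i$ have least common denominator $d$, then its $d$ conjugate series are branches with the same $D_i$ and the same values of $\iota_p$. Each positive value is at least $1/d$. Consequently,
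\begin{equation}\label{eq:far}
\text{if }W(p)<1/2,\text{ each }\gamma^i(P)\text{ differs from }\gamma(p)\text{ in more than }\Delta/2\text{ coordinates.}
\end{equation}
If $z$ has ramification index $d$ at $p$, take a $d$th root of $z-z(p)$, or of $1/z$, as local parameter. Multiplying it by roots of unity turns $\gamma$ into $d-1$ other branches, with $\iota_p\ge1$ throughout $D_i$. So $W(p)\ge d-1$, and \eqref{eq:W} gives
\begin{equation}\label{eq:genus}
g=O(\rho^2).
\end{equation}

Put $\tau(f)=\alpha_2\Pi_\gamma f(M)\beta_2$. Call $U\subset X$ \emph{terminal} if $\eta=\tau(N_U)\ne0$ and $\tau(N_Uf)=\eta f(\gamma)$ for all multilinear $f$ in $X\setminus U$. In that case $|U|<r$, and $\eta\in\R(z,\gamma)$ by Galois invariance. So
\[
\omega_U=\eta\prod_{k\in X\setminus U}\gamma_k\;dz
\]
is a nonzero meromorphic differential on $\Gamma$. Call $p$ \emph{ordinary} for $U$ if $W(p)<1/2$, $z(p)\ne0$, $|S_{z(p)}|<\Delta/4$, and $\gamma_k(p)\ne\infty$ for $k\in U$. The map $z$ is unramified at ordinary points. The number of other points is at most $2\sum_pW(p)+e+4en/\Delta+100r\rho=O(\rho^2)$.

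Let $p$ have $t=z(p)>0$ and $S_t\ne\emptyset$. Put $\tilde x_k=x_k-\gamma_k(p)$, or $\tilde x_k=1/x_k$ if $\gamma_k(p)=\infty$. Let $\tilde V_I$ be the space of complex functions on $S_t$ that are multilinear in the $\tilde x_k$, $k\in I$. Call $I\subset X\setminus U$ \emph{stable} in $X\setminus U$ if $|I|<|S_t|$ and $\tilde x_k\tilde V_I\subset\tilde V_I$ for all $k\in X\setminus(U\cup I)$. A stable set always exists: add indices to the empty set for as long as the dimension of $\tilde V_I$ can be raised.

\begin{lemma}\label{lem:residues}
Let $U$ be terminal.
\begin{enumerate}
\item[(i)] The order of $\omega_U$ at $p_0$ is at least $|X|-O(\rho^2)$. Its poles at points that are not ordinary have total order $O(\rho^2)$.
\item[(ii)] At an ordinary point $p$ with $t=z(p)$, $\omega_U$ has at most a simple pole, and none if $S_t=\emptyset$. If $I$ is stable in $X\setminus U$, and $\sigma=\{s\in S_t:s_k=\gamma_k(p)\text{ for all }k\in X\setminus(U\cup I)\}$, then
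\begin{equation}\label{eq:residue}
\Res_p\omega_U=\sum_{s\in\sigma}w_{2,s}\prod_{k\in U}\{s_k-\gamma_k(p)\}\prod_{k\in X\setminus U}s_k.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $p$ and choose distinct $k_i\in D_i\setminus U$. Let $E$ be the product over $i$ of $x_{k_i}-\gamma_{k_i}^i$, with this factor replaced by $1-x_{k_i}/\gamma_{k_i}^i$ when $\gamma_{k_i}^i$ has a pole at $P$. By \eqref{eq:kill},
\begin{equation}\label{eq:extract}
\Phi_2(EN_Uf)=\eta E(\gamma)f(\gamma)
\end{equation}
for multilinear $f$ in the variables of $X\setminus U$ not used by $E$. Let $b$ be the product of the $x_k$, $k\in X\setminus U$, with $\gamma_k(p)=\infty$. Among multilinear monomials in $X\setminus U$, evaluated at $\gamma$, it has the least order at $p$. If $f$ is the part of $b$ in the unused variables, then
\[
\ord_p\{E(\gamma)f(\gamma)\}=\ord_pb(\gamma)+\sum_i\iota_p(i,k_i).
\]
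For $I'\subset X$, the differential $\Phi_2(x^{I'})\,dz$ has at most a simple pole at $p$, and none if the block at $z(p)$ is empty. This includes $z(p)=\infty$, since $w_2(x^{I'})=0$. Thus, for every multilinear monomial $f$ in $X\setminus U$,
\begin{equation}\label{eq:order}
\ord_p\{\eta f(\gamma)\,dz\}\ge-1-\sum_i\iota_p(i,k_i)-\sum_{k\in U}\ord_p^-\gamma_k,
\end{equation}
and the $-1$ can be omitted when the block is empty.

By Markov's inequality, the $k_i$ can be chosen so that the first sum in \eqref{eq:order} is at most $2W(p)$. Part (i) follows from \eqref{eq:W}, taking $f=1$ at $p_0$ and $f=x^{X\setminus U}$ at the points that are not ordinary.

At an ordinary point, \eqref{eq:far} lets us choose the $k_i$ with $\iota_p(i,k_i)=0$, which proves the first claim of (ii). Since $|I|<\Delta/4$, they can also avoid $I$ and any one further index. Let $\mu$ be the complex measure on $S_t$ with masses $w_{2,s}\,b(s)\prod_{k\in U}\{s_k-\gamma_k(p)\}$, and put $c=\Res_p\{\eta b(\gamma)\,dz\}$. Division by $b$ identifies the multilinear polynomials in $X\setminus U$ with those in the corresponding $\tilde x_k$. Multiply \eqref{eq:extract} by $z-t$ and evaluate at $P$. After scaling, this gives a polynomial $\tilde E$ in the $\tilde x_{k_i}$, with $\tilde E(0)=1$, such that
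\begin{equation}\label{eq:local}
\mu(\tilde Ef)=c\,f(0)\quad\text{for $f$ multilinear in the other }\tilde x_k,\ k\in X\setminus U.
\end{equation}
In particular, the functional $\chi(f)=\mu(\tilde Ef)$ on $\tilde V_I$ is the same for all these choices of $E$. For $k\in X\setminus(U\cup I)$, choosing $E$ to avoid $k$ shows that $\chi$ vanishes on $\tilde x_k\tilde V_I$. On $S_t$, the function $1-1_\sigma$ is a polynomial in these $\tilde x_k$ with no constant term. By stability, and because $\tilde E=1$ on $\sigma$,
\[
c\,f(0)=\chi(f)=\chi(1_\sigma f)=\mu(1_\sigma f)
\]
for $f$ multilinear in the $\tilde x_k$, $k\in I$. The two outer expressions vanish on monomials containing any other $\tilde x_k$ with $k\in X\setminus U$. So they agree for $f=x^{X\setminus U}/b$, which is \eqref{eq:residue}.
\end{proof}

\subsection*{Completion of the proof}
By Lemma \ref{lem:matrices}(ii), $\tau(1)\ne0$. Let $l<r$ be the largest number of factors $x_k-\gamma_k$, with repetitions allowed, on whose product $\tau$ is nonzero. There are two cases.

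\begin{case}
Suppose $l\ge1$. If $N$ is a product of $l-1$ such factors, then
\[
\tau[N\{f-f(\gamma)\}]=\sum_k\xi_k\frac{\partial f}{\partial x_k}(\gamma),\qquad\xi_k=\tau\{N(x_k-\gamma_k)\}.
\]
This vanishes when $f(M)\beta_2=0$. By Lemma \ref{lem:separate}(ii), $\xi$ is zero or has at least $2\Delta$ nonzero entries. Starting from a product of $l$ factors on which $\tau$ is nonzero, we can therefore replace repeated variables by new ones, one at a time. We obtain a set $U_0$ of size $l-1$ such that $U_0\cup\{k\}$ is terminal for at least $\Delta$ indices $k\notin U_0$.

Fix $p$ above $t>0$ with $S_t\ne\emptyset$, and a set $I$ stable in $X\setminus U_0$. Suppose that $k\notin I$ is one of these indices and that $p$ is an ordinary pole of $\omega_{U_0\cup\{k\}}$. By \eqref{eq:residue}, some $s\in S_t$ differs from $\gamma(p)$ at $k$ and at no other index of $X\setminus(U_0\cup I)$. So $p$ is an ordinary pole for at most $|I|+|S_t|\le2|S_t|$ values of $k$. Summing over $p$, we find $k$ for which $\omega_{U_0\cup\{k\}}$ has at most $2en/\Delta=O(\rho^2)$ ordinary poles. By Lemma \ref{lem:residues}(i), its number of zeros minus its number of poles is at least $|X|-O(\rho^2)$. This difference is $2g-2$, contradicting \eqref{eq:size} and \eqref{eq:genus}.
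\end{case}

\begin{case}
Suppose $l=0$. Then $\emptyset$ is terminal; put $\omega=\omega_\emptyset$. The same count of zeros shows that $\omega$ has an ordinary pole $p_1$.

At any ordinary pole $p$, the set $\sigma$ in \eqref{eq:residue} is nonempty, so $\gamma_k(p)$ is real for $k\notin I$. Expand $\gamma$ in powers of $z-t$ and conjugate the coefficients. The result is a branch, since the $M_k$ are real, and its value agrees with $\gamma(p)$ outside $I$. By \eqref{eq:far}, it is $\gamma$ itself. Hence $\R(z,\gamma)$ embeds in $\R((z-t))$. This field therefore gives $\Gamma$ a real structure, for which $\omega$ is real and all ordinary poles are real points.

The sets $\sigma$ of distinct ordinary poles are disjoint. Indeed, a common point would give two distinct branches over the same $t$ whose values differ in fewer than $2|S_t|<\Delta/2$ coordinates, contrary to \eqref{eq:far}. By \eqref{eq:residue}, at most $J_0$ ordinary poles have positive residue.

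Let $B$ be the divisor of poles of $\omega$, with the ordinary poles of negative residue removed. Let $Z$ be the largest divisor such that $2Z$ is at most the divisor of zeros of $\omega$. Both are real. By Lemma \ref{lem:residues}(i) and \eqref{eq:size},
\[
\deg B\le J_0+O(\rho^2),\qquad\deg Z\ge J_0+m/4-O(\rho^2).
\]
For small $\varepsilon$, \eqref{eq:genus} gives $\deg(Z-B-gp_1)\ge g$. So there is a nonzero real function $f$ on $\Gamma$ with $\operatorname{div}f\ge B+gp_1-Z$. Every pole of $f^2\omega$ is then simple, lies at a real point, and has negative residue. The residues sum to zero, so $f^2\omega$ has no poles. Yet its order at $p_1$ is at least $2g-1$, which exceeds its degree $2g-2$.
\end{case}

Both cases are impossible, which completes the proof of Theorem \ref{thm:relation}. \qed

\end{document}
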